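# Calibrated Degrees of Actual Causation in CP-logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Beckers and Vennekens gives each actual cause a degree, namely a counterfactual probability in a theory that has been modified to fit the story. We ask whether these degrees add up: does their average over all stories equal the probability that the cause makes a difference to the effect? A definition with this property will be called *calibrated*. Of the six definitions listed in the framework, only plain counterfactual dependence is calibrated. We show that one can go considerably further. First, in monotone theories, an event is a cause according to some calibrated definition if and only if it is a cause according to Hall's 2007 definition. Second, for a class of theories that includes all neuron diagrams without inhibition as well as Early Preemption, we construct a single calibrated definition that gives exactly Hall's verdicts. Where both results apply, Hall's definition is thus the most liberal one that can be calibrated. The construction uses the order of events, and we show that neither this nor any of its hypotheses can be dropped. Finally, for arbitrary neuron diagrams, we determine which verdicts calibration permits when no laws are ignored.

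## 1 Introduction

Imagine a court that, whenever an act is followed by harm, charges the agent in proportion to the degree to which the act caused it; will the agent, in the long run, pay for exactly the harm that would have been avoided without the act? The probability that the harm would have been avoided is the probability of necessity of Pearl (1999). Theories of actual causation, however, are designed to recognize causes that make no difference, as in cases of preemption and overdetermination. One therefore expects them to charge too much. Epidemiologists know this gap as the one between etiologic and excess fractions (Greenland and Robins 1988).

The framework of Beckers and Vennekens (2014; 2016) allows us to ask this question of a whole space of definitions at once. In it, a definition specifies which causal laws are *intrinsic* to a story and which are *irrelevant*, and these choices determine both a verdict and a degree. Its instances include a definition by its authors and versions of three definitions by Hall (2004; 2007). We call an instance *calibrated* if its degrees average to the probability of necessity, and we ask which verdicts a calibrated instance can give.

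Our main contribution is an answer for a natural class of monotone theories: there is a most liberal set of verdicts, and it is that of Hall (2007). Hall arrived at his definition from intuitions about default states and extrinsic events. Calibration mentions neither, and yet singles out the same relation. The version of Hall's definition given by Beckers and Vennekens is not itself calibrated, so the proof requires a new criterion for intrinsicness.

The idea that liability should be right on average comes from the economic analysis of law (Shavell 1985; Schweizer 2008), where it is achieved by conditioning on the evidence. We will see that conditioning on the outcomes of intrinsic laws cannot always give Hall's verdicts. Among graded accounts of causation, Chockler and Halpern (2004) define blame as expected responsibility, and Beckers and Vennekens (2015) add normality to their degrees; neither constrains the average. Urbaniak et al. (2026) define a score that recovers Halpern's verdicts and Pearl's probabilities for suitable choices of its parameters. Watson and Beckers (2026) bound probabilities of causation in non-deterministic models. To our knowledge, no earlier work asks which verdicts are compatible with a correct average.

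Section 2 recalls CP-logic and the framework. Section 3 defines calibration and states our results. Section 4 compares the new definition with the existing ones on an example. The proofs are collected in the Appendices.

## 2 CP-logic

We consider finite ground theories $T$ whose bodies are conjunctions of literals. Theories are stratified, so cycles are allowed as long as they do not pass through a negation. A law is either *deterministic*, $A\leftarrow Body$, or *non-deterministic*, $(A:p_r)\leftarrow Body$ with $0<p_r<1$. When a non-deterministic law $r$ is applied, it *succeeds* with probability $p_r$, making $A$ true, and otherwise *fails*.

We assume that the head atom of a non-deterministic law occurs in no other head, so that a success is an event in its own right. This can be arranged by inserting an atom. It already holds for translations of acyclic neuron diagrams, whose non-deterministic laws are the vacuous laws for the exogenous neurons.

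The following example is due to Beckers and Vennekens (2014). An assassin poisons a victim, a backup stands ready in case he does not, and a murderer may independently poison the dessert.

$$
\begin{aligned}
(Assassin:p)&\leftarrow. & Dies&\leftarrow Assassin.\\
(Murderer:q)&\leftarrow. & Dies&\leftarrow Murderer.\\
(Backup:s)&\leftarrow\lnot Assassin.\qquad & Dies&\leftarrow Backup.
\end{aligned}
$$

A *probability tree* starts with all atoms false and applies laws one at a time, each at most once along a branch. A law can be applied when its body is true and certain to remain so. The choice of the next law may depend on earlier outcomes. A *story* $b$ is a complete branch of such a tree. We write $P(b)$ for its probability, $Leaf_b$ for the atoms true at its end, and $S_b$ for the non-deterministic laws that succeeded in it.

Let $N$ be the set of non-deterministic laws. A *selection* is a set $x\subseteq N$, with probability
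$$\mu(x)=\prod_{r\in x}p_r\prod_{r\in N\setminus x}(1-p_r).$$
The logic program $T[x]$ consists of the deterministic laws together with the laws of $x$ made deterministic. We write $M(x)$ for the set of atoms true in its well-founded model.

In any tree, a selection $x$ determines a story: let the laws in $x$ succeed and the others fail. The leaf of this story is $M(x)$. This is the usual correspondence between CP-logic and logic programs (Vennekens et al. 2009), which in our case follows by induction on the strata. We write $[b]$ for the set of selections that determine $b$. Its least element is $S_b$, and $P(b)=\mu([b])$.

### 2.1 Degrees of Causation

A *setting* is a triple $(T,C,E)$, where $C$ and $E$ are distinct atoms. A *$(C,E)$-story* is one in which both occur. Two sets of selections will be used throughout:
$$U=\{x: C,E\in M(x)\},\qquad G=\{x: E\text{ is false in }T[x]\,|\,do(\lnot C)\}.$$
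Here $do(\lnot C)$ removes $C$ from all heads. So $U\cap G$ is the event that $C$ and $E$ occur and that $E$ would not have occurred without $C$.

A *definition* assigns to each $(C,E)$-story $b$ a set $Irr$ of irrelevant laws and a set $Int$ of intrinsic laws, the latter all applied in $b$. The theory $T'$ is obtained by deleting the irrelevant laws and fixing the remaining intrinsic laws at their outcomes in $b$. The other non-deterministic laws are called *free*. The *degree* to which $C$ caused $E$ is
$$\delta(b)=P_{T'}(\lnot E\mid do(\lnot C)),$$
and $C$ counts as a cause if $\delta(b)>0$.

The simplest instance is Dependence, which deletes nothing and fixes every applied law. Its degree is $Dep(b)=\mu(G\mid[b])$.

A *reduction* of $b$ is a $(C,E)$-story $d$ with $Leaf_d\subseteq Leaf_b$. Beckers and Vennekens (2014, Theorem 1) show that the following agrees with Hall (2007) on neuron diagrams.

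**Definition 1.** $C$ is a *Hall-cause* of $E$ in $b$ iff $Dep(d)>0$ for some reduction $d$ of $b$. Equivalently, $M(y)\subseteq Leaf_b$ for some $y\in U\cap G$.

Their six instances combine three criteria for irrelevance with two for intrinsicness. Dependence deletes nothing. BV12 deletes the laws that could still be applied when $E$ occurred. Production deletes the laws that were not applied before $E$ or whose effect was already true. These three fix all applied laws. Their counterparts Hall07, BV07 and Production07 fix only the laws that are applied with the same outcome in every reduction.

## 3 Calibrating Actual Causation

### 3.1 Calibration in General

None of the six instances looks at the numerical values $p_r$ when choosing $Int$ and $Irr$. We require the same of every definition.

**Definition 2 (Calibration).** A definition is *calibrated* in the setting $(T,C,E)$ iff, for every probability tree of $T$ and all values of the $p_r$,
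$$\sum_b P(b)\,\delta(b)=\mu(U\cap G),\tag{1}$$
where the sum ranges over the $(C,E)$-stories of the tree.

After division by $\mu(U)$, this says that the average degree is the probability of necessity $\mu(G\mid U)$.

Both sides of (1) are polynomials in the $p_r$, so we may also substitute the values $0$ and $1$. Each $\delta(b)$ is the probability of a set of selections. It is therefore either the zero polynomial or positive whenever all $p_r$ lie strictly between $0$ and $1$.

Dependence is always calibrated, since the sets $[b]$ occurring in (1) partition $U$. Section 4 shows that the other five instances are not. A calibrated definition that recognizes an additional cause must compensate by giving some other story a lower degree than Dependence does. This compensation must be exact for all values of the probabilities, and the only means available are fixing and deleting laws.

### 3.2 Hall 2007

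We first consider settings in which additional successes can only help.

**Definition 3.** A setting is *monotone* iff the following holds for all selections $x\subseteq x'$:

- (M1) if $x\in U$, then $M(x)\subseteq M(x')$;
- (M2) for every $T_0\subseteq T$, if $E$ is true in $T_0[x]\,|\,do(\lnot C)$, then it is true in $T_0[x']\,|\,do(\lnot C)$.

A setting is monotone whenever no negative literal other than $\lnot C$ occurs in $T$. Indeed, by stratification, $C$ is then true iff it is derivable from the laws without $\lnot C$, and in that case $M(x)$ is the least model of those laws. After $do(\lnot C)$, the literal $\lnot C$ can be erased, leaving a program without negation. This covers all negation-free theories, as well as backups that take over when $C$ fails, such as the one in our example.

**Theorem 1.** *Let $b$ be a $(C,E)$-story.*

1. *If $Dep(b)>0$, then every calibrated definition counts $C$ as a cause of $E$ in $b$.*
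2. *In a monotone setting, $C$ is a Hall-cause of $E$ in $b$ iff some calibrated definition counts it as a cause of $E$ in $b$.*

The second part concerns one story at a time, and the definition it provides depends on that story. It does not yet tell us that all of Hall's verdicts can be given together.

The obvious way to attempt this is by conditioning. One partitions $U$ into cells, each specified by the outcomes of some laws, and makes those laws intrinsic throughout the cell. Equation (1) is then the law of total probability.

This approach fails. Take $C\leftarrow$, four vacuous non-deterministic laws for $A_1,A_2,B_1,B_2$, and let $E$ be caused by $C\land A_1\land A_2$, by $C\land B_1\land B_2$, and by any three of the four atoms. Then $|U|=7$, $|U\cap G|=2$, and $C$ is a Hall-cause in every $(C,E)$-story. Each cell would have to meet $G$, so there could be at most two. But the size of a cell is a power of two, and two such numbers cannot sum to $7$.

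### 3.3 The Core Definition

Our construction does not need monotonicity, but works under the following conditions.

Call a setting *flat* if all $(C,E)$-stories apply the same set $N_0$ of non-deterministic laws. Every neuron diagram is flat, and so is our example with $C=Assassin$. In each tree of a flat setting, $b\mapsto S_b$ is a bijection from the $(C,E)$-stories to the subsets of $N_0$ that lie in $U$.

For $x\subseteq N_0$, let $g(x)$ be the probability of $G$ given that the selection meets $N_0$ in exactly $x$. Thus $Dep(b)=g(S_b)$. A *witness* is a set $y\subseteq N_0$ with $y\in U$ and $g(y)>0$. It is a *witness of* $x\subseteq N_0$ if $M(y)\subseteq M(x)$. This implies $y\subseteq x$, because each non-deterministic law has its own head atom. In these terms, $C$ is a Hall-cause in $b$ iff $S_b$ has a witness.

**Definition 4.** A setting is *regular* iff:

- (R1) it is flat;
- (R2) whenever $y$ is an inclusion-maximal witness of $x$ and $y\subseteq z\subseteq x$, we have $M(y)\subseteq M(z)\subseteq M(x)$;
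- (R3) for each $r\in N_0$, either adding $r$ never moves a selection into $G$, or it never moves a selection out of $G$.

Informally, (R2) says that the events masking a dependence can be removed one by one, in any order. Condition (R3) says that, in the absence of $C$, no law sometimes helps and sometimes hinders $E$.

Flat monotone settings are regular, since (M1) gives (R2) and (M2) gives (R3). So is any neuron diagram with two exogenous neurons of which $C$ is one, whatever its inhibitions: there $|x\setminus y|\le1$ in (R2), and $G$ depends on at most one law. This includes Early Preemption, with either of the competing events in the role of $C$.

A $(C,E)$-story $b$ orders $N_0$ by time of application. We say that $y$ *beats* $y'$ if the first law on which they differ belongs to $y$. This is a total order in which every set beats its proper subsets. If $x$ has a witness, we write $core_b(x)$ for its best one.

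The *core* of $b$ is $K_b=core_b(S_b)$. It is the witness that follows the actual story for as long as possible, a preference familiar from Lewis (1979). Let $S_b^{<r}$ denote the laws that succeeded in $b$ before $r$ was applied.

**Definition 5.** A law $r\in N_0\setminus K_b$ is *extrinsic* in $b$ iff
$$core_b\big(K_b\cup S_b^{<r}\cup\{r\}\big)\text{ exists and equals }K_b.$$
We write $Ext(b)$ for the set of extrinsic laws. If $S_b$ has no witness, we put $Ext(b)=\emptyset$.

In other words, a law is extrinsic if its success, on top of what had already happened, would not have displaced the core. This gives the following instance of the framework, which we call Core.

**Core-Irrelevant.** The set of irrelevant laws is empty.

**Core-Intrinsic.** The intrinsic laws are those that were applied in $b$ and are not extrinsic.

**Theorem 2.** *In a regular setting, Core is calibrated. It counts $C$ as a cause of $E$ in $b$ iff $C$ is a Hall-cause of $E$ in $b$, and the degree is then*
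$$\delta(b)=g(K_b)\prod_{r\in Ext(b)}(1-p_r).$$

Assigning each set to its first witness is a device borrowed from sums of disjoint products (Abraham 1979) and from activity partitions of matroids (Crapo 1969). Adaptive orders for the latter were studied by Gordon and McMahon (1997) and Courtiel (2014). Here the stories with a given core need not form a cell. What makes the theorem work is that the factors $1-p_r$ nevertheless reduce their total weight to exactly the probability of the core.

Theorems 1 and 2 together give our characterization.

**Corollary 1.** *In a flat monotone setting, the verdicts of every calibrated definition lie between those of Dependence and those of Hall. Both extremes are attained.*

To illustrate, consider a vote that passes with two out of three:

$$
\begin{aligned}
C&\leftarrow. & E&\leftarrow C\land A.\\
(A:p)&\leftarrow. & E&\leftarrow C\land B.\\
(B:q)&\leftarrow.\qquad & E&\leftarrow A\land B.
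\end{aligned}
$$

Naming laws by their heads, the witnesses are $\{A\}$ and $\{B\}$. Suppose the law for $A$ is applied first.

If $A$ occurs, the core is $\{A\}$ and the law for $B$ is extrinsic, so the degree is $1-q$ however $B$ votes. If only $B$ occurs, the core is $\{B\}$. The failure of $A$ is then intrinsic, since $A$ would have displaced the core, and the degree is $1$. The total is $p(1-q)+(1-p)q$, as required.

Hall's verdicts do not depend on who voted first, whereas these degrees do. Short of favoring one voter by name, this cannot be avoided.

**Theorem 3.** *In the voting example, suppose a calibrated definition depends only on $S_b$ and is invariant under exchanging $A$ and $B$. Then it does not count $C$ as a cause when both $A$ and $B$ occur.*

### 3.4 Beyond Regular Settings

If any of the three conditions is dropped, Hall's verdicts may be out of reach for every calibrated definition.

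**Theorem 4.** *There are settings of each of the following kinds in which no calibrated definition gives exactly Hall's verdicts: (a) monotone but not flat; (b) satisfying (R1) and (R3); (c) satisfying (R1) and (R2).*

We can still ask which individual verdicts are possible. For definitions that delete no laws, such as Dependence, Hall07 and Core, there is an exact answer for all neuron diagrams. We write $x\triangle D$ for the selection $x$ with the outcomes of the laws in $D$ reversed, and $[I,J]$ for the interval $\{X:I\subseteq X\subseteq J\}$.

**Theorem 5.** *Suppose all non-deterministic laws are vacuous. Let $b$ be a $(C,E)$-story and $x=S_b$. Some calibrated definition without irrelevant laws counts $C$ as a cause in $b$ iff there is a $D\subseteq N$ such that:*

1. *$x\triangle D\in G$, and no proper subset of $D$ has this property;*
2. *the subsets of $D$ can be partitioned into intervals $[I,J]$, one of which is $[\emptyset,\emptyset]$, with $x\triangle J\in U$ for each of them.*

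The set $D$ plays the role of a contingency in the sense of Halpern and Pearl, restricted to the outcomes of non-deterministic laws. Their original definition (2001) requires the effect to survive the whole contingency, which corresponds to $x\triangle D\in U$. Their updated definition (2005) requires it to survive every part of the contingency.

Our second condition lies between these. It implies the former, because $D$ is the top of its interval. It follows from the latter, by taking singleton intervals. When $|D|=2$, it asks that the effect survive $D$ and at least one of the two single changes.

## 4 Comparison

We return to the assassin, with $C=Assassin$ and $E=Dies$. Take a tree that first applies the laws for $Assassin$ and $Murderer$, and then $Dies\leftarrow Assassin$ if it can. There are two $(C,E)$-stories, and the probability of necessity is $(1-s)(1-q)$.

*Table 1. Degrees to which $Assassin$ caused $Dies$*

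| Definition | $Murderer$ acts | $Murderer$ does not act | Average |
|---|---|---|---|
| Production, Production07 | $1$ | $1$ | $1$ |
| BV12, BV07 | $1-s$ | $1-s$ | $1-s$ |
| Hall07 | $(1-s)(1-q)$ | $1-s$ | $(1-s)(1-q^2)$ |
| Dependence | $0$ | $1-s$ | $(1-s)(1-q)$ |
| Core | $(1-s)(1-q)$ | $(1-s)(1-q)$ | $(1-s)(1-q)$ |

The rows of Table 1 arise as follows.

- **Production** and **Production07** delete both alternative laws for $Dies$.
- **BV12** and **BV07** keep the backup. They delete $Dies\leftarrow Murderer$ in the first story and fix the murderer's inaction in the second.
- **Hall07** leaves the murderer's decision free when he acts, but fixes it when he does not. Its average is therefore too large by a factor $1+q$.
- **Dependence** fixes his decision in both stories. It is calibrated, but finds that the assassin is no cause in the first.
- **Core** has the single witness $\{Assassin\}$, so his decision is extrinsic in both stories.

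Core thus agrees with Hall07 in the story where the murderer acts. It pays for that verdict in the other story, where the assassin's share is reduced by the risk to which the victim was exposed anyway.

## 5 Conclusion

We have asked which definitions of actual causation have degrees that average to the probability of necessity. In flat monotone settings, this requirement permits exactly the causes that Hall recognizes, and Core recognizes all of them at once. This provides an argument for Hall's definition that does not rest on intuitions about examples.

Outside these settings the agreement can break down. For arbitrary neuron diagrams and definitions that delete no laws, the boundary is instead given by a condition resembling those of Halpern and Pearl. We have not treated laws with several non-empty disjuncts, and we leave open what calibration permits for them.

## 6 Appendices

**Theorem 1.** *Let $b$ be a $(C,E)$-story. (1) If $Dep(b)>0$, then every calibrated definition counts $C$ as a cause in $b$. (2) In a monotone setting, $C$ is a Hall-cause in $b$ iff some calibrated definition counts it as a cause in $b$.*

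*Proof.* Fix a tree containing $b$. For the first part, take $x\in[b]\cap G$, and set $p_r=1$ for $r\in x$ and $p_r=0$ otherwise. Equation (1) becomes $\delta(b)=1$, so $\delta(b)$ is not the zero polynomial.

For the second part, we begin with the implication from right to left. Let a calibrated definition have $\delta(b)>0$, and put $T_0=T\setminus Irr$. For a selection $x$, let $x^*$ agree with $b$ on the intrinsic laws and with $x$ elsewhere. Then $\delta(b)$ is the probability that $E$ is false in $T_0[x^*]\,|\,do(\lnot C)$. This happens for some $x$, and hence by (M2) for $x=\emptyset$.

Set $p_r=1/2$ for $r\in S_b$ and $p_r=0$ otherwise. Then $P(b)>0$ and $\delta(b)\ge\mu(\emptyset)>0$. By (1), $U\cap G$ has positive probability, so it contains some $y\subseteq S_b$. By (M1), $M(y)\subseteq M(S_b)=Leaf_b$. Thus $C$ is a Hall-cause.

Conversely, let $d$ be a reduction of $b$ with $Dep(d)>0$, and put $y=S_d$. Then $y\in U$. As $y$ is the least element of $[d]$, (M2) gives $y\in G$. Since each non-deterministic law has its own head atom, $y\subseteq S_b$.

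Let $Y=\{x:y\subseteq x\}$. For $x\in Y$, (M1) gives $M(y)\subseteq M(x)$, so $x$ determines a $(C,E)$-story in which all laws of $y$ succeed. Moreover, $y\subseteq S_e$ implies $[e]\subseteq Y$. Hence, in every tree, $Y$ is partitioned by the sets $[e]$ of the $(C,E)$-stories $e$ with $y\subseteq S_e$.

In these stories, delete nothing and make just the laws of $y$ intrinsic. In all other stories, use Dependence. Each of the former stories, $b$ among them, receives degree $\mu(G\mid Y)>0$. Together they contribute $\mu(G\cap Y)$ to (1), as they do under Dependence. The definition is therefore calibrated. ∎

The proof of Theorem 2 uses two lemmas, both of which assume a regular setting.

**Lemma 1.** *If $core_b(x)=y$ and $y\subseteq z\subseteq x$, then $core_b(z)=y$.*

*Proof.* A set beats its proper subsets, so $y$ is an inclusion-maximal witness of $x$. By (R2), $y$ is a witness of $z$, and every witness of $z$ is a witness of $x$. Hence $y$ is the best witness of $z$. ∎

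**Lemma 2.** *Let $y$ be a witness. Put $\pi_r=p_r$ for $r\in y$ and $\pi_r=1-p_r$ for $r\in N_0\setminus y$. In every probability tree,*
$$\sum_{b:\,K_b=y}P(b)\prod_{r\in Ext(b)}(1-p_r)=\prod_{r\in N_0}\pi_r .$$

*Proof.* Call a $(C,E)$-story of the tree a *$y$-story* if its core is $y$, and call a node *open* if it lies on a $y$-story. The root is open, because the selection $y$ determines a $y$-story. For a node $h$, let $z_h$ consist of $y$ together with the laws that succeeded above $h$.

We start with an observation. Suppose the orders of two $(C,E)$-stories $b$ and $e$ both begin with the sequence of non-deterministic laws applied above $h$. Then
$$core_b(z_h)=y\iff core_e(z_h)=y.\tag{2}$$
Indeed, let $y'\subseteq z_h$ be different from $y$. If the two differ on a law applied above $h$, the common initial sequence decides which is better. Otherwise $y'$ is a proper subset of $y$, and loses in both orders.

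Now let $h$ be an open node at which a non-deterministic law $r$ is applied, and let $b$ be any $y$-story through $h$. By flatness, $r\in N_0$. If $r\in y$, then only the success child of $h$ is open. So assume $r\notin y$. We claim that, for either child $k$ of $h$,
$$k\text{ is open}\iff core_b(z_k)=y.\tag{3}$$

If a $y$-story $e$ passes through $k$, then $y\subseteq z_k\subseteq S_e$, so $core_e(z_k)=y$ by Lemma 1. The orders of $b$ and $e$ both begin with the laws applied above $k$, so (2) gives $core_b(z_k)=y$.

Conversely, assume $core_b(z_k)=y$. Then $z_k\in U$, because $M(y)\subseteq M(z_k)$. No law of $y$ has failed above $k$, so $z_k$ agrees with all outcomes above $k$. It therefore determines a $(C,E)$-story $e$ through $k$, and $S_e=z_k$ by flatness. By (2), $e$ is a $y$-story. This proves (3).

For the failure child we have $y\subseteq z_k\subseteq S_b$, so this child is open by Lemma 1 and (3). For the success child, the right side of (3) says precisely that $r\in Ext(b)$. Since $b$ was arbitrary, exactly one of three cases holds at $h$:

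- $r\in y$, and only the success child is open;
- $r\notin y$, only the failure child is open, and $r$ is extrinsic in no $y$-story through $h$;
- $r\notin y$, both children are open, and $r$ is extrinsic in every $y$-story through $h$.

Give each edge between open nodes its probability as weight, multiplied by $1-p_r$ in the third case. The left side of the lemma is then the sum, over all open branches, of the product of their edge weights.

In the three cases, the weights leaving $h$ add up to $p_r$, to $1-p_r$, and to $(1-p_r)(p_r+1-p_r)$, respectively. Each time this is $\pi_r$. Edges for deterministic laws have weight $1$, and every open branch applies each law of $N_0$ exactly once.

By induction from the leaves, the total weight below an open node is therefore the product of $\pi_r$ over the laws of $N_0$ not yet applied. At the root, this is the statement of the lemma. ∎

**Theorem 2.** *In a regular setting, Core is calibrated. It counts $C$ as a cause in $b$ iff $C$ is a Hall-cause in $b$, and then $\delta(b)=g(K_b)\prod_{r\in Ext(b)}(1-p_r)$.*

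*Proof.* If $S_b$ has no witness, then Core coincides with Dependence in $b$. Its degree $g(S_b)$ is zero, since otherwise $S_b$ would be its own witness.

Assume that $S_b$ has a witness, and write $K=K_b$. By Lemma 1, every law of $S_b\setminus K$ is extrinsic. Thus $T'$ makes the laws of $K$ succeed, makes those of $N_0\setminus(K\cup Ext(b))$ fail, and leaves all other non-deterministic laws free.

Let $r\in Ext(b)$. Lemma 1 gives $core_b(K\cup\{r\})=K$, and in particular $K\cup\{r\}\in U$. It follows that $g(K\cup\{r\})=0$, since otherwise this set would be its own witness and would beat $K$. As $g(K)>0$, adding $r$ moves some selection out of $G$. By (R3), it never moves one into $G$.

This holds for every extrinsic law, so $g(K\cup F)=0$ for every non-empty $F\subseteq Ext(b)$. Hence $E$ can be false in $T'\,|\,do(\lnot C)$ only if all extrinsic laws fail, and it is then false with probability $g(K)$. This gives the stated degree, which is positive.

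Finally, we group the stories by their core and apply Lemma 2:
$$\sum_bP(b)\,\delta(b)=\sum_{y\text{ a witness}}g(y)\prod_{r\in y}p_r\prod_{r\in N_0\setminus y}(1-p_r).$$
By flatness, the right side is $\sum_bP(b)\,Dep(b)=\mu(U\cap G)$. ∎

In the next two proofs, every theory contains $C\leftarrow$, $(A:p)\leftarrow$ and $(B:q)\leftarrow$. We fix a tree and, unless stated otherwise, index its stories by the truth values of $A$ and $B$. We write $\delta_{ij}$ for the degrees and $e_{ij}=1-\delta_{ij}$.

**Theorem 3.** *In the voting example, a calibrated definition that depends only on $S_b$ and is invariant under exchanging $A$ and $B$ has $\delta_{11}=0$.*

*Proof.* Without $C$, only the law $E\leftarrow A\land B$ can cause $E$. So each $e_{ij}$ has the form $uv$, with $u\in\{0,1,p\}$ and $v\in\{0,1,q\}$. Equation (1) reads
$$pq(1-e_{11})=p(1-q)e_{10}+(1-p)q\,e_{01}.$$
Taking $p=q=1$ shows that $e_{11}\neq0$. By symmetry, $e_{11}$ is $1$ or $pq$.

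Suppose it is $pq$. Taking $p=1$ shows that $e_{10}$ is $q$ or $pq$, and by symmetry $e_{01}$ is then $p$ or $pq$, respectively. Dividing by $pq$, we get $1-pq=2-p-q$ or $1-pq=p+q-2pq$. Neither is an identity. Hence $e_{11}=1$. ∎

**Theorem 4.** *There are settings of each of the following kinds in which no calibrated definition gives exactly Hall's verdicts: (a) monotone but not flat; (b) satisfying (R1) and (R3); (c) satisfying (R1) and (R2).*

*Proof.* In each case, we assume that such a definition exists and derive a contradiction.

(a) Add the laws
$$
\begin{aligned}
(A':p')&\leftarrow A.\quad & E&\leftarrow C\land A'.\quad & E&\leftarrow A'\land B.\\
(B':q')&\leftarrow B. & E&\leftarrow C\land B'. & E&\leftarrow B'\land A.
\end{aligned}
$$
There is no negation, so the setting is monotone. Here we index a story by the number of true atoms in $\{A,A'\}$ and in $\{B,B'\}$. The $(C,E)$-stories are $20,21,22,12,02$. Dependence has degree $1$ in $20$ and $02$, and degree $0$ in the others. So $C$ is a Hall-cause in all five.

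Whichever laws are fixed or deleted, each $e_{ij}$ has the form $uvw$, with
$$u\in\{0,1,p\},\qquad v\in\{0,1,q\},\qquad w\in\{0,1,p',q',p'+q'-p'q'\}.$$
Equation (1) becomes
$$
\begin{aligned}
0={}&pp'\big[q(1-q')(1-e_{21})-(1-q)e_{20}\big]\\
&+qq'\big[p(1-p')(1-e_{12})-(1-p)e_{02}\big]+pp'qq'(1-e_{22}).
\end{aligned}\tag{4}
$$

At $p=q=1$, the remaining terms are non-negative, so $e_{21}=1$ there. Its factor $w$ is thus $1$. Since $C$ is a cause in $21$, we get $e_{21}\in\{p,q,pq\}$.

At $q'=0$, equation (4) gives $q(1-e_{21})=(1-q)e_{20}$. Taking $q=1$ forces $e_{21}=q$. Then $e_{20}=q$ when $q'=0$, and the only possible form with this property is $e_{20}=q$.

The same argument gives $e_{12}=e_{02}=p$. Substituting in (4) yields $\delta_{22}=2-p-q$, which exceeds $1$ for small $p$ and $q$.

(b) Add the laws
$$E\leftarrow C.\qquad E\leftarrow A.\qquad E\leftarrow B.\qquad X\leftarrow\lnot A\land\lnot B.\qquad X\leftarrow A\land B.$$
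Here $G=\{\emptyset\}$, so (R1) and (R3) hold. Because of $X$, $C$ is a Hall-cause in $00$ and $11$ only. Equation (1) becomes
$$pq\,\delta_{11}=(1-p)(1-q)(1-\delta_{00}).$$
The possible values of $\delta_{00}$ are $1$, $1-p$, $1-q$ and $(1-p)(1-q)$. The left side vanishes both at $p=0$ and at $q=0$, which forces $\delta_{00}=1$. But then $\delta_{11}=0$.

(c) Add the laws
$$E\leftarrow C\land\lnot A\land\lnot B.\qquad E\leftarrow A\land\lnot B.\qquad E\leftarrow B\land\lnot A.$$
The $(C,E)$-stories are $00$, $10$ and $01$. The only witness is $\emptyset$, and it is a witness of exactly these three. So (R1) and (R2) hold, and $C$ is a Hall-cause in each of them. Equation (1) becomes
$$p(1-q)\delta_{10}+(1-p)q\,\delta_{01}=(1-p)(1-q)(1-\delta_{00}).$$

At $p=1$ we get $\delta_{10}=0$ for all $q$. The theory $T'$ for the story $10$ must therefore keep the law for $A$ and the law $E\leftarrow A\land\lnot B$. It cannot leave the law for $B$ free, since $A$ and $B$ together make $E$ false. As $\delta_{10}$ is not the zero polynomial, the law for $A$ is free, and $\delta_{10}=1-p$.

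Likewise, $\delta_{01}=1-q$. It follows that $\delta_{00}=1-p-q$, which is negative for large $p$ and $q$. ∎

**Theorem 5.** *Suppose all non-deterministic laws are vacuous, and let $x=S_b$ for a $(C,E)$-story $b$. Some calibrated definition without irrelevant laws counts $C$ as a cause in $b$ iff there is an inclusion-minimal $D$ with $x\triangle D\in G$ whose subsets can be partitioned into intervals $[I,J]$, including $[\emptyset,\emptyset]$, all with $x\triangle J\in U$.*

*Proof.* Both directions use the same calculation. Let $D$ be minimal with $x\triangle D\in G$. For $r\in D$, let $t_r$ be the probability that the outcome of $r$ differs from its outcome in $x$. Write $t^X=\prod_{r\in X}t_r$ and $\bar t^{\,X}=\prod_{r\in X}(1-t_r)$.

For $J\subseteq D$ with $x\triangle J\in U$, let $b_J$ be the story determined by $x\triangle J$ in a given tree. Let $F_J$ be the set of laws of $D$ that are left free in $b_J$.

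Suppose that in $T'$ the laws outside $D$ are certain to have their outcomes from $x$. By minimality of $D$, $E$ is then false under $do(\lnot C)$ iff every law of $D$ differs from $x$. Hence $\delta(b_J)=0$ unless $F_J\cup J=D$. In that case $\delta(b_J)=t^{F_J}$, and
$$t^J\,\bar t^{\,D\setminus J}\,\delta(b_J)=t^D\cdot t^{F_J\cap J}\,\bar t^{\,D\setminus J}.\tag{5}$$
The factor after $t^D$ is the probability that the set of laws of $D$ differing from $x$ lies in $[F_J\cap J,J]$.

We first prove the implication from left to right. Since $\delta(b)>0$ and nothing is deleted, there is a set $D$ of laws left free in $b$ with $x\triangle D\in G$. Choose it to be minimal, and fix a tree containing $b$. For $r\notin D$, set $p_r$ to $1$ or $0$ in accordance with $x$.

The left side of (1) is now the sum of the terms (5) over those $J$ with $x\triangle J\in U$ and $F_J\cup J=D$. It includes a non-zero term for $b=b_\emptyset$. The right side is $t^D$ if $x\triangle D\in U$ and $0$ otherwise, so it must be $t^D$. Dividing by $t^D$ gives the polynomial identity
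$$\sum_J t^{F_J\cap J}\,\bar t^{\,D\setminus J}=1.$$
Evaluating it at the indicator of a set $X\subseteq D$ shows that $X$ lies in exactly one of the intervals $[F_J\cap J,J]$. These intervals form the required partition, and the one for $J=\emptyset$ is $[\emptyset,\emptyset]$.

Conversely, assume that $D$ and the partition are given. Distinct intervals have distinct tops. For each interval $[I,J]$, in every story with selection $x\triangle J$, leave the laws of $I\cup(D\setminus J)$ free and fix all other applied laws. Use Dependence in the remaining stories. Then $\delta(b)=t^D>0$.

Let $c$ be the probability that the outcomes outside $D$ agree with $x$. By (5) and the partition property, the modified stories of any tree contribute $c\,t^D$ to (1). Under Dependence they contribute the same amount, because $b_D$ is one of them and is the only one whose selection lies in $G$. The definition is therefore calibrated. ∎

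## References

Abraham, J. A. 1979. An improved algorithm for network reliability. *IEEE Transactions on Reliability* 28, 58–61.

Beckers, S. and Vennekens, J. 2014. Towards a general framework for actual causation using CP-logic. arXiv:1410.7063.

Beckers, S. and Vennekens, J. 2015. Combining probabilistic, causal, and normative reasoning in CP-logic. arXiv:1503.01051.

Beckers, S. and Vennekens, J. 2016. A general framework for defining and extending actual causation using CP-logic. *International Journal of Approximate Reasoning* 77, 105–126.

Chockler, H. and Halpern, J. Y. 2004. Responsibility and blame: A structural-model approach. *Journal of Artificial Intelligence Research* 22, 93–115.

Courtiel, J. 2014. A general notion of activity for the Tutte polynomial. arXiv:1412.2081.

Crapo, H. H. 1969. The Tutte polynomial. *Aequationes Mathematicae* 3, 211–229.

Gordon, G. and McMahon, E. 1997. Interval partitions and activities for the greedoid Tutte polynomial. *Advances in Applied Mathematics* 18, 33–49.

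Greenland, S. and Robins, J. M. 1988. Conceptual problems in the definition and interpretation of attributable fractions. *American Journal of Epidemiology* 128, 1185–1197.

Hall, N. 2004. Two concepts of causation. In *Causation and Counterfactuals*, J. Collins, N. Hall and L. A. Paul, Eds. MIT Press, 225–276.

Hall, N. 2007. Structural equations and causation. *Philosophical Studies* 132, 109–136.

Halpern, J. Y. and Pearl, J. 2001. Causes and explanations: A structural-model approach. Part I: Causes. In *Proceedings of UAI 2001*, 194–202.

Halpern, J. Y. and Pearl, J. 2005. Causes and explanations: A structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science* 56, 843–887.

Lewis, D. 1979. Counterfactual dependence and time's arrow. *Noûs* 13, 455–476.

Pearl, J. 1999. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121, 93–149.

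Schweizer, U. 2008. Legal damages for losses of chances. Discussion Paper 235, SFB/TR 15.

Shavell, S. 1985. Uncertainty over causation and the determination of civil liability. *Journal of Law and Economics* 28, 587–609.

Urbaniak, R., Witty, S., Waxman, D., et al. 2026. A computationally feasible framework for causal probabilistic explanation. arXiv:2609.04177.

Vennekens, J., Denecker, M. and Bruynooghe, M. 2009. CP-logic: A language of causal probabilistic events and its relation to logic programming. *Theory and Practice of Logic Programming* 9, 245–308.

Watson, D. S. and Beckers, S. 2026. Probabilities of causation in nondeterministic causal models. arXiv:2611.18245.
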